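# Sharp adaptive pointwise estimation of the invariant density for ergodic SDE with jumps over anisotropic classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate at a point the invariant density of a stationary jump diffusion in dimension $d\ge3$, observed continuously on $[0,T]$. The coefficients are bounded, Lipschitz and non-degenerate, the drift points inwards, and the Lévy density has a stable-type bound and an exponential moment. The density has an unknown anisotropic Hölder smoothness, with ordered indices $\beta_1\le\dots\le\beta_d$. Let $\theta=2/(2+\sum_{i\ge3}1/\beta_i)$. We construct one estimator whose mean squared error is at most of order $(\log^2T/T)^\theta$ if $\beta_2<\beta_3$, and $(\log T/T)^\theta$ if $\beta_2=\beta_3$. When $\beta_2>2$ and the bounds on the coefficients are large enough, no estimator that adapts to the polynomial part of the rate has a smaller order. If in addition $\beta_3,\dots,\beta_d$ are not integers, or if $d\le4$ and $\beta_2<\beta_3$, the leading constants of the upper and lower bounds coincide. In the remaining integer cases they differ by a factor smaller than 4.

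## 1 Introduction

Let $\mu$ be the invariant density of the $d$-dimensional process
$$X_t=X_0+\int_0^t b(X_s)ds+\int_0^t a(X_s)dW_s+\int_0^t\int_{\mathbb R^d\setminus\{0\}}\gamma(X_{s-})z\,\tilde N(ds,dz).\tag{1}$$
Here $W$ is a Brownian motion and $\tilde N$ is an independent compensated Poisson measure, whose Lévy measure $F$ may be infinite. From the path $(X_t)_{t\le T}$ we want to recover the value of $\mu$ at a point, without knowing its smoothness.

For reversible diffusions without jumps, Dalalyan and Reiss [9] showed that kernel estimators converge faster than with independent data. Strauch [22] obtained adaptive sup-norm bounds over anisotropic classes. Amorino and Gloter [2] treated equation (1). For $d\ge3$ they obtained the squared rate $T^{-2\bar\beta/(2\bar\beta+d-2)}$, with $\bar\beta$ the harmonic mean of the indices, and reached it adaptively in integrated risk.

Amorino [1] improved the exponent to $\theta$. She proved it optimal, up to a logarithm, for constant noise coefficients and small jumps of finite intensity. Without jumps, Amorino and Gloter [3] found the pointwise minimax rate: $(\log T/T)^\theta$ if $\beta_2<\beta_3$, and $T^{-\theta}$ otherwise. Their adaptive procedure again concerns the integrated risk, and they leave pointwise adaptation aside because a logarithmic loss is expected there. Dimensions one and two are studied in [4], and sup-norm adaptation for general Markov processes in [10].

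We determine this loss together with its constant. Compared with these works:

- One estimator serves all indices, all radii and all orderings of the directions (Theorem 1).
- The lower bound applies, on each class with $\beta_2>2$ and large enough coefficient bounds, to every estimator that is adaptive up to factors $T^{o(1)}$. The jumps may be large and of infinite activity (Theorem 2).
- The two constants agree if $\beta_3,\dots,\beta_d\notin\mathbb N$, or if $d\le4$ and $\beta_2<\beta_3$.

The constant shows an effect of anisotropy. A class with a faster rate may be rougher in some directions, so the hardest perturbations are placed on a rough background. For $d\le4$ and $\beta_2<\beta_3$ this doubles the Hölder radii in the constant.

The logarithmic price of pointwise adaptation was discovered by Lepski [17]; see also Brown and Low [6]. Exact constants in white noise are due to Lepski and Spokoiny [18], Tsybakov [23], and Klemelä and Tsybakov [15]. Strauch [21] studied them for the drift of a diffusion. Anisotropic adaptive rates are in Klutchnikoff [16]. Our constant is built from moduli of continuity between two classes, a notion of Cai and Low [7], rescaled as in Donoho and Low [11]. The estimator combines multiscale fitting in the style of Nemirovski [20] with the convolution device of Goldenshluger and Lepski [13]. It is a theoretical construction: its tuning sequence is not explicit, and we do not address its computation.

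Section 2 gives the assumptions and Section 3 the results. Section 4 contains the probabilistic estimates. Sections 5 and 6 prove the upper and lower bounds.

## 2 Model assumptions

Fix $d\ge3$ and $\alpha\in(0,2)$. For $\Lambda\ge1$, let $\mathcal M(\Lambda)$ be the set of models $(b,a,\gamma,F)$ satisfying the following conditions.

**A1.** The vector $b$ and the $d\times d$ matrices $a,\gamma$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz. Moreover $aa^\top\ge\Lambda^{-1}\mathrm{Id}$ and $\gamma\gamma^\top\ge\Lambda^{-1}\mathrm{Id}$.

**A2 (Drift condition).** $\langle x,b(x)\rangle\le-|x|/\Lambda$ for $|x|\ge\Lambda$.

**A3 (Jumps).** $F$ has a density $F(z)\le\Lambda|z|^{-d-\alpha}$, and $\int|z|^2e^{|z|/\Lambda}F(z)dz\le\Lambda$.

The case $F=0$ is allowed. By Lemma 2 below, the invariant law is unique and has a continuous density $\mu$. We take $X$ stationary. We estimate $\mu(0)$, since a translation only changes $\Lambda$.

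**Definition 1.** Let $\beta,L\in(0,\infty)^d$, and let $l_i$ be the largest integer strictly smaller than $\beta_i$. Put
$$[g]_i=\sup_{x,\ t\ne0}\frac{|D_i^{l_i}g(x+te_i)-D_i^{l_i}g(x)|}{|t|^{\beta_i-l_i}}.$$
The class $\mathcal H_d(\beta,L)$ consists of the functions with $[g]_i\le L_i$ for all $i$. For a positive definite matrix $A$, let $\Sigma(\beta,L,A,\Lambda)$ be the set of models in $\mathcal M(\Lambda)$ with $\mu\in\mathcal H_d(\beta,L)$ and $aa^\top(0)=A$.

## 3 Estimator and main results

### 3.1 Rate and constant

For $\beta\in(0,\infty]^d$, let $s(\beta)$ be the sum of the $1/\beta_i$ with the two largest terms omitted, and let $\theta(\beta)=2/(2+s(\beta))$. The function $\theta$ is continuous and non-decreasing in each index.

Given a class $\Sigma=\Sigma(\beta,L,A,\Lambda)$, we label the coordinates so that $\beta_1\le\dots\le\beta_d$. The estimator does not use this labelling. Write $s=s(\beta)$, $\theta=\theta(\beta)$ and $\tilde\beta_i=\beta_i\vee\beta_3$, and set
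$$\delta^2=\Big(\frac{\ell_T\log T}{T}\Big)^\theta,\qquad \ell_T=\begin{cases}\frac\theta2\big(\frac1{\beta_2}-\frac1{\beta_3}\big)\log T&\text{if }\beta_2<\beta_3,\\[2pt] 1&\text{if }\beta_2=\beta_3.\end{cases}$$
Thus $T\delta^{2+s}=\ell_T\log T$. The normalized risk of an estimator $\tilde\mu_T$ is
$$\mathcal R_T(\tilde\mu_T,\Sigma)=\sup_\Sigma\frac{\mathbb E[(\tilde\mu_T-\mu(0))^2]}{\mu(0)^\theta\,\delta^2}.$$

Let $\Delta=(A_{11}A_{22}-A_{12}^2)^{1/2}$ and $Q(\zeta)=\sum_{i,j:\ \beta_i,\beta_j\le\beta_3}A_{ij}\zeta_i\zeta_j$. We define a set of directions $I$ and a norm on $C_c^\infty(\mathbb R^I)$ by
$$\begin{aligned}I&=\{3,\dots,d\},&\|u\|^2&=\frac{\pi\Delta}2\int u^2&&\text{if }\beta_2<\beta_3,\\ I&=\{1,\dots,d\},&\|u\|^2&=\frac14\int Q(\nabla u)&&\text{if }\beta_2=\beta_3.\end{aligned}$$
Let $I_0=\{i:\beta_i\ge\beta_3\}\subset I$.

For $J\subset I$, a *$J$-background* is a smooth function $p$ on $\mathbb R^I$, bounded with all its derivatives, which depends only on $y_J=(y_i)_{i\in J}$. Let $\mathcal U_J$ be the set of $u\in C_c^\infty(\mathbb R^I)$ for which some $J$-background satisfies
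$$[p]_i\le L_i\quad\text{and}\quad[p+u]_i\le L_i\qquad\text{for all }i\in I_0.$$
Let $\theta_J\in[\theta,1]$ be the value of $\theta(\cdot)$ at the vector equal to $\tilde\beta_i$ on $J$ and to $\infty$ in all other coordinates. Define
$$\omega_J=\sup\{u(0):u\in\mathcal U_J,\ \|u\|\le1\},$$
$$C_*=\max_{J\subset I}\big(2(\theta_J-\theta)\big)^\theta\omega_J^2,\qquad\bar C=\big(2(1-\theta)\big)^\theta\omega_I^2.$$

The dilation $u\mapsto t\,u((t^{-1/\tilde\beta_i}y_i)_i)$ preserves $\mathcal U_J$ and multiplies $\|u\|^2$ by $t^{2+s}$. Hence
$$\sup\{|u(0)|:u\in\mathcal U_J,\ \|u\|\le\tau\}=\omega_J\tau^\theta.\tag2$$
The $\omega_J$ are positive and finite (see Section 5.1). We have $\mathcal U_J\subset\mathcal U_I=2\,\mathcal U_\emptyset$, where the equality uses $p=-u/2$. Therefore $\omega_I=2^{1-\theta}\omega_\emptyset$. As $\theta_\emptyset=1$,
$$4^{\theta-1}\bar C\le C_*\le\bar C.$$
If $d\le4$ and $\beta_2<\beta_3$, then $\theta_I=1$ and so $C_*=\bar C$.

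### 3.2 Adaptive procedure

For $h\in(0,1]^d$, put $\phi_h(x)=(\prod_i h_i)^{-1}\phi(x_1/h_1,\dots,x_d/h_d)$ and
$$\Pi_h(t)=\prod_{i=1}^d(h_i\vee\sqrt t)^{-1},\qquad v(h)=\frac1T\int_0^1\Pi_h(t)dt.$$
The function $v$ is non-increasing in each $h_i$. For $h_1\le\dots\le h_d$,
$$1\le Tv(h)\prod_{i\ge3}h_i\le4+2\log(h_3/h_2).\tag3$$
The left inequality comes from the times $t\le h_3^2$. The right one follows by integrating
$$\Pi_h(t)\le t^{-1/2}(h_2\vee\sqrt t)^{-1}(h_3\vee\sqrt t)^{-1}\prod_{i\ge4}h_i^{-1}.\tag4$$

For $\beta'\in(0,\infty)^d$, let $r(\beta')$ be the unique $r\in(0,1)$ with $r^2=v((r^{1/\beta_i'})_i)$, and let $h(\beta')=(r(\beta')^{1/\beta'_i})_i$. By (3),
$$r(\beta')^2\ge T^{-\theta(\beta')}\ \text{ for all }\beta',\qquad r(\beta)^2=O\big(\delta^2(\log T)^{-\theta}\big).\tag5$$

The procedure depends on an integer $n$.

**Kernel.** Choose an even $K\in C_c^\infty(\mathbb R)$ with integral one, vanishing moments of orders $1,\dots,n$, and $\|K\|_1\le1+1/n$. To obtain it, take any even smooth kernel $K^1$ of order $n$ and a sufficiently concentrated even smooth probability density $K^0$, both compactly supported, and set $K=K^0+K^1-K^0*K^1$. Let $\mathbb K=K^{\otimes d}$. For indices at most $n$, Taylor's formula in each direction gives
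$$\|g-\mathbb K_h*g\|_\infty\le C_K\sum_i[g]_ih_i^{\beta_i}.\tag6$$

**Tests.** Let $\mathcal C_m$ be the set of $C^{d+1}$ functions supported in $[-m,m]^d$ whose derivatives of orders $0,\dots,d+1$ are bounded by $m$. Write $h^+$ for $h$ rounded up to powers of two. Fix $m=m(n)$ so large that, for all $\phi,\psi\in\mathcal C_n\cup\{\mathbb K\}$ and all $h,h'$,
$$\phi_h\in\{\varphi_{h^+}:\varphi\in\mathcal C_m\},\qquad\phi_h*\psi_{h'}\in\{\varphi_{(h\vee h')^+}:\varphi\in\mathcal C_m\}.\tag7$$
This is possible because each derivative of the convolution can be put on the factor with the larger bandwidth in that direction.

Let $\mathcal H_T$ be the set of dyadic $h\in[T^{-n},1/\log T]^d$ with $v(h)\le(\log T)^{-20}$. A *test* is a pair $(f,h)$ with
$$f=\phi_h+\psi_\eta,\qquad\phi,\psi\in\mathcal C_m,\quad h,\eta\in\mathcal H_T,\quad h\le\eta.$$

**Noise level.** Put $Y(f)=T^{-1}\int_0^Tf(X_t)dt$. Let $\Gamma_t^y$ be the centred Gaussian density with covariance $t\,aa^\top(y)$, and let $\mathcal F$ denote the Fourier transform. Set
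$$S(f)^2=\frac{2\mu(0)}T\int_0^\infty\langle f,\Gamma^0_t*f\rangle dt=\frac{4\mu(0)}{T(2\pi)^d}\int\frac{|\mathcal Ff(\zeta)|^2}{\zeta^\top A\zeta}d\zeta.$$
Let $f_0$ be the uniform density on $[-1/\log T,1/\log T]^d$. Define $\hat S$ by replacing $\mu(0)$ and $A$ in the last expression with
$$Y(f_0)\qquad\text{and}\qquad\hat A=\frac1{TY(f_0)}\int_0^Tf_0(X_t)\,d[X]^c_t.$$
Here $[X]^c=\int aa^\top(X_t)dt$ is the continuous part of the quadratic variation, which is a function of the path. If $Y(f_0)=0$, the estimator is set to zero. Put
$$\sigma(f,h)=\hat S(f)+\frac{\sqrt{v(h)}}n,\qquad\lambda(h,\beta')=\sqrt{2\log_+\frac{v(h)}{r(\beta')^2}}+\log\log T.$$

**Selection.** A *candidate* is a pair $(g,\beta')$ with $\beta'\in[1/n,n]^d$, $\|g\|_\infty\le n$ and $g\in\mathcal H_d(\beta',(n,\dots,n))$. Its score is
$$D(g,\beta')=r(\beta')+\sup_{\text{tests }(f,h)}\Big(|Y(f)-\langle f,g\rangle|-\lambda(h,\beta')\sigma(f,h)\Big)_+.$$
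Choose a candidate $(\hat g,\hat\beta)$ whose score is within $1/T$ of the infimum, and set
$$\hat\mu_T=\hat g(0).$$
The score is continuous in $(g,\beta')$ for locally uniform convergence of $g$. So the choice can be made measurably within a countable dense set of candidates.

### 3.3 Upper bound

**Theorem 1.** *There is a deterministic choice $n=n_T\to\infty$, depending only on $d$ and $\alpha$, with the following property. For every class $\Sigma=\Sigma(\beta,L,A,\Lambda)$,*
$$\limsup_{T\to\infty}\mathcal R_T(\hat\mu_T,\Sigma)\le\bar C.$$
*If $\beta_3,\dots,\beta_d$ are not integers, then*
$$\limsup_{T\to\infty}\mathcal R_T(\hat\mu_T,\Sigma)\le C_*.$$

### 3.4 Lower bound

Given $A$ and $\Lambda$, call $(\tilde\mu_T)$ *weakly adaptive* if, for all $\beta'\in(2,\infty)^d$ and all $L'$,
$$\sup_{\Sigma(\beta',L',A,\Lambda)}\mathbb E[(\tilde\mu_T-\mu(0))^2]\le T^{-\theta(\beta')+o(1)}.$$
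The estimator of Theorem 1 is weakly adaptive.

**Theorem 2.** *Let $\beta_2>2$, and let $L$ and $A$ be given. There is $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$, every weakly adaptive estimator satisfies*
$$\liminf_{T\to\infty}\mathcal R_T\big(\tilde\mu_T,\Sigma(\beta,L,A,\Lambda)\big)\ge C_*.$$
*This remains true if all the classes are restricted to a known constant $a$ with $aa^\top=A$, a known constant invertible $\gamma$, and a known $F$ satisfying A3 for some constant. In that case $\Lambda_0$ also depends on $\gamma$ and $F$.*

Under the assumptions of Theorem 2, $C_*$ is thus the exact adaptive constant if $\beta_3,\dots,\beta_d\notin\mathbb N$, or if $d\le4$ and $\beta_2<\beta_3$.

For example, let $d=3$ and $2<\beta_2<\beta_3$, so that $\theta=2\beta_3/(2\beta_3+1)$. The optimal adaptive mean squared error $C_*\mu(0)^\theta\delta^2$ is then
$$c_{\beta_3}^2\,(2L_3)^{2(1-\theta)}\left[\frac{2\theta(1-\theta)\mu(0)}{\pi\Delta}\Big(\frac1{\beta_2}-\frac1{\beta_3}\Big)\frac{\log^2T}T\right]^\theta.$$
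Here $c_{\beta_3}$ is the supremum of $u(0)$ over $u\in C_c^\infty(\mathbb R)$ with $\beta_3$-Hölder seminorm and $L^2$ norm at most one. In every dimension the jumps enter only through $\mu(0)$.

## 4 Transition density, ergodicity and variance

Constants and $o(\cdot)$ terms in this section are uniform over $\mathcal M(\Lambda)$. Let $\mathcal A$ be the generator and $P_t$ the semigroup. Put $\varrho_t(x)=t^{-d/2}(1+|x|/\sqrt t)^{-d-\alpha}$ and $\kappa=\min(1/4,1-\alpha/2)$.

**Lemma 1.** *For $t\le1$ there is a transition density, and*
$$|p_t(x,y)-\Gamma_t^y(x-y)|\le Ct^\kappa\varrho_t(x-y).$$

*Proof.* We use Levi's parametrix method; finer bounds are in [8]. For $t'\le t$ we have $\varrho_{t'}*\varrho_t\le C\varrho_{t+t'}$. This is immediate at points $|x|\le2\sqrt t$. Elsewhere, one of the two arguments in the convolution has modulus at least $|x|/2$.

Let $H_t(x,y)=(\mathcal A_x-\partial_t)\Gamma_t^y(x-y)$. By A1, its differential part is at most $Ct^{-1/2}\varrho_t(x-y)$ in absolute value. The jumps $w=\gamma(x)z$ have an intensity bounded by $C|w|^{-d-\alpha}$, with bounded second moment. They contribute as follows.

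- The jumps $|w|\le\sqrt t$ give at most $Ct^{-\alpha/2}\varrho_t$, by Taylor's formula.
- For $|w|>\sqrt t$ the intensity is at most $Ct^{-\alpha/2}\varrho_t(w)$. So the two terms without gradient give at most $Ct^{-\alpha/2}\varrho_t$.
- The compensator of these larger jumps gives at most $Ct^{-(\alpha\vee3/2)/2}\varrho_t$.

Hence $|H_t(x,y)|\le Ct^{\kappa-1}\varrho_t(x-y)$.

Let $\mathsf G_t$ be the operator with kernel $\Gamma_t^y(x-y)$. For bounded continuous $f$, apply Itô's formula to $t'\mapsto\mathsf G_{t+\varepsilon-t'}f(X_{t'})$ and let $\varepsilon\to0$. This gives the identity of kernels
$$P_t=\mathsf G_t+\int_0^tP_{t'}H_{t-t'}dt'.$$
We iterate it. The $j$-th correction has a kernel bounded by $C^jt^{j\kappa}\varrho_t/\lfloor j\kappa\rfloor!$, and the remainder tends to zero in operator norm. Summing over $j\ge1$ proves the lemma. ∎

**Lemma 2.** *The invariant law is unique. It has a density with $\mu\le C$, $\mu(0)\ge c$, and a modulus of continuity common to $\mathcal M(\Lambda)$. For $V(x)=\exp(\varepsilon\sqrt{1+|x|^2})$ with $\varepsilon$ small enough,*
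$$\|P_t(x,\cdot)-\mu\|_{TV}\le CV(x)e^{-ct},\qquad\int V\mu\le C.$$
*In particular, the absolute regularity coefficients of $X$ are at most $Ce^{-ct}$.*

*Proof.* We have $|\nabla^2V|\le C(\varepsilon^2+\varepsilon/(1+|x|))V$. By A1–A3 and Taylor's formula,
$$\mathcal AV\le(-c\varepsilon+C\varepsilon^2+C\varepsilon/|x|)V\qquad\text{for }|x|\ge\Lambda.$$
So $\mathcal AV\le-cV+C$ everywhere, and $P_1V\le e^{-c}V+C$.

Lemma 1 gives $p_t(x,y)\ge ct^{-d/2}$ for $|x-y|\le\sqrt t$ and small $t$. By chaining, $p_1\ge c_R>0$ on $\{|x|,|y|\le R\}$ for every $R$. Harris' theorem [14] states that such a drift inequality and minorization imply uniqueness and the stated geometric bound, with constants depending only on theirs.

The bounds on $\mu$ follow from $\mu=\mu P_1$. Finally, Lemma 1 gives $\mu(y)=\int\mu(x)\Gamma_t^y(x-y)dx+O(t^\kappa)$. The integral is $Ct^{-1/2}$-Lipschitz in $y$, which yields the modulus of continuity. ∎

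**Proposition 1.** *Fix $m$ and put $B=[-m,m]^d$. Suppose that $|f|\le m((\mathbf 1_B)_h+(\mathbf 1_B)_\eta)$ with $h_i\le\eta_i\le1/\log T$. Let $c_f(t)=\mathrm{Cov}(f(X_0),f(X_t))$. Then, uniformly in $f,h,\eta$,*
$$\sup_x\mathbb E_x\int_0^1|f(X_t)|dt+\int_0^\infty(1+t)|c_f(t)|dt+TS(f)^2\le CTv(h),$$
$$2\int_0^\infty c_f(t)dt=TS(f)^2+o(Tv(h)).$$

*Proof.* We have $\|f\|_1\le C$. Since $\varrho_t(x)\le\prod_it^{-1/2}(1+|x_i|/\sqrt t)^{-1-\alpha/d}$, we also have $\|\varrho_t*|f|\|_\infty\le C\Pi_h(t)$. With Lemma 1, this controls the times $t\le1$ in the first assertion.

For $t\ge1$, Lemma 2 and $\|P_1f\|_\infty\le C\|f\|_1$ give $|c_f(t)|\le Ce^{-ct}$. Moreover $|\langle f,\Gamma_t^0*f\rangle|\le Ct^{-d/2}$. The first assertion follows.

For $t\le1$, use Lemma 1, the continuity of $\mu$, and $|\Gamma_t^y-\Gamma_t^0|\le C|y|\varrho_t$. They give
$$|c_f(t)-\mu(0)\langle f,\Gamma^0_t*f\rangle|\le C(t^\kappa+o(1))\Pi_h(t)+C.$$
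For every $t_0\in(0,1)$ we have $\int_0^1t^\kappa\Pi_h\le t_0^\kappa Tv(h)+t_0^{-d/2}$. By (3), $Tv(h)\ge\log T$. This proves the second assertion. ∎

Put $\xi(f)=Y(f)-\langle f,\mu\rangle$. Let $Z_h$ be the supremum of $|\xi(f)|/\sigma(f,h)$ over the tests $(f,h)$.

**Proposition 2.** *For each $n$ there is $T_n$ such that the following holds for $T\ge T_n$ and every model in $\mathcal M(n)$. On an extension of the probability space there is an event $\Omega_0$, of probability at least $1-T^{-2}$, on which $Y(f_0)>0$, $\hat S\le(1+1/n)S$ and $\max_hZ_h\le\log T$. Moreover*
$$\mathbb P(\Omega_0,\ Z_h>x)\le(\log T)^{d+1}e^{-x^2/2}\qquad(h\in\mathcal H_T,\ x\ge0).$$

*Proof.* Constants may depend on $n$. Cut $[0,T]$ into alternating blocks and gaps, of lengths $\mathsf b\sim\log^3T$ and $\mathsf g\sim\log^2T$. Berbee's lemma [5] replaces a variable by a copy independent of the past, with failure probability equal to the absolute regularity coefficient. Apply it to the paths on the blocks and, separately, to the paths on the gaps. By Lemma 2, outside an event of probability $CTe^{-c\log^2T}$, the functional $\xi$ equals the linear functional $\xi^*$ computed from the copies.

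Let $f$ be as in Proposition 1, with $v=v(h)\le(\log T)^{-20}$. Let $U$ be its centred integral over one block. Proposition 1 gives $\mathrm{Var}\,U=\mathsf bT(S(f)^2+o(v))$. Ordering the times and using the Markov property also gives
$$\mathbb E|U|^j\le j!\,(C\mathsf b)^j(Tv)^{j-1}.$$

Let $|z|\le C\log^2T/\sqrt v$, and expand $\mathbb Ee^{zU/T}$. Summed over the blocks, the terms of order $j\ge3$ are at most $C\mathsf b^2|z|^3v^2=o(z^2v)$. The same computation for the gaps gives a total logarithmic moment generating function $o(z^2v)$. Combine the two sums by Hölder's inequality. For each fixed $\varepsilon>0$ and large $T$,
$$\log\mathbb Ee^{z\xi^*(f)}\le\tfrac12z^2\big(S(f)+\varepsilon\sqrt v\big)^2,\qquad|z|\le\log^2T/\sqrt v.\tag8$$
Thus, for $x\le\log T$, we have $|\xi^*(f)|\le x(S(f)+\varepsilon\sqrt v)$ except with probability $2e^{-x^2/2}$.

Take a finite $\varepsilon$-net of $\mathcal C_m$ for the $C^d$ norm. If $\phi'$ is a net point within $\varepsilon$ of $\phi$, write
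$$\phi-\phi'=\int_B\partial_1\cdots\partial_d(\phi-\phi')(y)\,\mathbf 1_{B_y}\,dy,\qquad B_y=\{x\in B:x\ge y\}.$$
Then $|\xi^*((\phi-\phi')_h)|\le\varepsilon\int_B|\xi^*((\mathbf 1_{B_y})_h)|dy$. By (8) and Jensen's inequality, the integral is at most $Cx\sqrt v$ except with probability $2e^{-x^2/2}$. Also $S((\phi-\phi')_h)\le C\varepsilon\sqrt v$. The same bounds hold at any scale $\eta\ge h$.

Take a union bound over pairs of net points and over $\eta$. For $x\le\log T$, all tests at scale $h$ satisfy
$$|\xi^*(f)|\le x\big(S(f)+C\varepsilon\sqrt v\big)$$
except with probability $C_\varepsilon(\log T)^de^{-x^2/2}$. Choose $\varepsilon$ with $C\varepsilon\le1/(2n)$.

Applied to $f_0$, (8) gives $Y(f_0)=\mu(0)+o(1)$ except with probability $2e^{-(\log T)^2/2}$. On that event $\hat A=A+O(1/\log T)$ by A1, so $\hat S=(1+o(1))S$. Since $S(f)\le C\sqrt v$, we get $\sigma(f,h)\ge S(f)+\sqrt v/(2n)$ for large $T$.

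Let $\Omega_0$ be the intersection of this event, the coupling event and $\{\max_hZ_h\le\log T\}$. ∎

## 5 Proof of the upper bound

### 5.1 Preliminary results

For $\phi\in C_c^\infty(\mathbb R^I)$, the norm dual to $\|\cdot\|$ is given by
$$\|\phi\|_*^2=\frac2{\pi\Delta}\int\phi^2\quad(\beta_2<\beta_3),\qquad\|\phi\|_*^2=\frac4{(2\pi)^d}\int\frac{|\mathcal F\phi|^2}Q\quad(\beta_2=\beta_3).$$
It is finite because $Q$ is positive definite in at least three variables. In the second case, Hardy's inequality in these variables gives $\|u/|y|\|_2\le C\|u\|$. So in both cases the completion $\mathbb H$ of $C_c^\infty$ under $\|\cdot\|$ is a Hilbert space of functions.

To see that $\omega_J<\infty$, smooth $u\in\mathcal U_J$ in the directions $I_0$ with a fixed kernel of high order. This changes $u(0)$ by a bounded amount, and the smoothed value is at most $C\|u\|$. When $\beta_1<\beta_2=\beta_3$, the last claim uses
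$$\int_{\mathbb R^d}\frac{|\mathcal F\phi(\zeta_2,\dots,\zeta_d)|^2}{Q(\zeta)}\,d\zeta<\infty\qquad\text{for }\phi\in C_c^\infty(\mathbb R^{d-1}).\tag9$$

Put $\tilde h_i=\delta^{1/\tilde\beta_i}$ and $\eta_i=\delta^{1/\beta_i}/\log T$. Fix an even kernel $k\in C_c^\infty(\mathbb R)$ of order at least $\beta_d$. For $\phi\in C_c^\infty(\mathbb R^I)$ set
$$f^\phi=k_{\eta_1}\otimes k_{\eta_2}\otimes\phi_{\tilde h_I}\quad(\beta_2<\beta_3),\qquad f^\phi=\phi_{\tilde h}\quad(\beta_2=\beta_3).$$

**Lemma 3.** *We have*
$$\frac{S(f^\phi)^2\log T}{\mu(0)\delta^2}\to\|\phi\|_*^2.$$
*Suppose next that $\beta_1<\beta_2=\beta_3$, and let $f=(k_{\eta_1}-k_{t\tilde h_1})\otimes\phi_{\tilde h_{I_0}}$ with $\phi\in C_c^\infty(\mathbb R^{d-1})$. Then the same ratio has a limit, which tends to zero with $t$. All the bandwidths involved satisfy $v=O(\delta^2/\log T)$.*

*Proof.* If $\beta_2<\beta_3$, then $\log(\tilde h_3/\eta_2)\sim\ell_T$. The last assertion therefore follows from (3) and $T\delta^{2+s}=\ell_T\log T$.

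Let $\beta_2=\beta_3$. Replace $\zeta_i$ by $\zeta_i/\tilde h_i$ in the Fourier expression of $S$. The Jacobian is $\tilde h_3^{-2}\delta^{-s}$. After multiplication by $\tilde h_3^2$, the denominator tends to $Q(\zeta)$ and stays above $cQ(\zeta)$. Dominated convergence gives the first limit. By (9) it also gives the second limit,
$$\frac4{(2\pi)^d}\int|1-\mathcal Fk(t\zeta_1)|^2\,\frac{|\mathcal F\phi|^2}Q,$$
and shows that this tends to zero with $t$.

Let $\beta_2<\beta_3$. Apply Plancherel's formula, scaling the first two frequencies by $t^{-1/2}$ and the others by $\tilde h_i^{-1}$. By dominated convergence,
$$t\,\delta^s\langle f^\phi,\Gamma_t^0*f^\phi\rangle\to\frac{\|\phi\|_2^2}{2\pi\Delta}\qquad\text{as }R\to\infty,$$
uniformly for $R\eta_2^2\le t\le\tilde h_3^2/R$. The integral of $dt/t$ over this range is equivalent to $2\ell_T$. By (4), the other times contribute $O(\delta^{-s}\log R)$ to $\int\langle f^\phi,\Gamma^0_t*f^\phi\rangle dt$. Let $T\to\infty$, and then $R\to\infty$. ∎

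**Lemma 4.** *Let $\chi$ be smooth with values in $[0,1]$, and let $\epsilon_\chi=\max_{1\le j\le l_i+1}\|D_i^j\chi\|_\infty$. Then*
$$[g+\chi u]_i\le\max([g]_i,[g+u]_i)+C\big(\epsilon_\chi+\epsilon_\chi^{\beta_i-l_i}\big)\max_{j\le l_i}\sup_{\operatorname{supp}\chi}|D_i^ju|.$$

*Proof.* Consider $x$ and $x'=x+te_i$. We may assume $x\in\operatorname{supp}\chi$. The increment of $D_i^{l_i}g+\chi D_i^{l_i}u$ is a convex combination of the increments of $D_i^{l_i}g$ and $D_i^{l_i}(g+u)$, plus $(\chi(x')-\chi(x))D_i^{l_i}u(x)$. Here $|\chi(x')-\chi(x)|\le(\epsilon_\chi|t|)^{\beta_i-l_i}$.

The other terms in Leibniz' formula, and their first derivatives in direction $i$, are bounded by $C\epsilon_\chi\max_{j\le l_i}\sup_{\operatorname{supp}\chi}|D_i^ju|$. ∎

### 5.2 Proof of Theorem 1

We write $C_n$ for finitely many constants that depend only on $n,d,\alpha$. Enlarge the $T_n$ of Proposition 2 so that they increase to infinity and, for $T\ge T_n$:

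- all the $C_n$, and $n$ itself, are at most $\log\log T$;
- $h(\beta')^+\in\mathcal H_T$ for every $\beta'\in[1/n,n]^d$.

The second condition can be met because (3) gives $T^{-1}\le r(\beta')^2\le C_n(\log T/T)^{\theta(\beta')}$. Take $n_T=\max\{n:T_n\le T\}$.

Fix $\Sigma$. For large $T$, every model in $\Sigma$ lies in $\mathcal M(n)$, and $(\mu,\beta)$ is a candidate. Write $r=r(\beta)$, $\hat r=r(\hat\beta)$, $\hat h=h(\hat\beta)$ and $\lambda_0=\log\log T$. By (5), $C_n\lambda_0r=o(\delta)$.

Put $\Xi=D(\mu,\beta)-r$. The choice of $(\hat g,\hat\beta)$ gives, for every test,
$$\hat r\le2r+\Xi,\qquad|\langle f,\hat g-\mu\rangle|\le\big(\lambda(h,\hat\beta)+Z_h\big)\sigma(f,h)+2r+\Xi.\tag{10}$$
On $\Omega_0$ we have $\sigma(f,h)\le C_n\sqrt{v(h)}$.

**Step 1: large values of the noise.** Let $\Omega_1=\Omega_0\cap\{\max_hZ_h\le\lambda_0\}$. Let $\mathsf K$ and $\hat{\mathsf K}$ denote convolution with $\mathbb K_{h(\beta)}$ and $\mathbb K_{\hat h}$. Apply the identity
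$$1=\mathsf K+\hat{\mathsf K}-\mathsf K\hat{\mathsf K}+(1-\mathsf K)(1-\hat{\mathsf K})$$
to $\hat g-\mu$ at the origin. By (6), applied separately to $\mu$ and to $\hat g$, the last term is at most $C_n(r+\hat r)$. By (7), the first three terms are tests with $v\le(r\vee\hat r)^2$. So (10) yields
$$|\hat\mu_T-\mu(0)|\le C_n(r+\Xi)\log T\qquad\text{on }\Omega_0.$$

We have $v(h)e^{-\lambda(h,\beta)^2/2}\le r^2e^{-\lambda_0^2/2}$ and $|\mathcal H_T|\le C_n(\log T)^d$. Proposition 2 therefore gives
$$\mathbb E[\Xi^2;\Omega_0]\le C_n\sum_hv(h)\,\mathbb E[(Z_h-\lambda(h,\beta))_+^2;\Omega_0]\le C_n(\log T)^{2d+1}r^2e^{-\lambda_0^2/2},$$
$$\mathbb P(\Omega_0\setminus\Omega_1)\le C_n(\log T)^{2d+1}e^{-\lambda_0^2/2}.$$
The factor $e^{-\lambda_0^2/2}$ decays faster than every negative power of $\log T$. Outside $\Omega_0$ the error is at most $2n$. Hence $\Omega_1^c$ contributes $o(\delta^2)$ to the mean squared error, uniformly on $\Sigma$.

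It remains to bound $(\hat\mu_T-\mu(0))^2/(\mu(0)^\theta\delta^2)$ along an arbitrary sequence of times $T\to\infty$, models in $\Sigma$ and outcomes in $\Omega_1$. This is a deterministic problem, and we pass to subsequences freely.

On $\Omega_1$ we have $\Xi=0$ and $\hat r\le2r$. We may assume
$$\mu(0)\to\mu_\infty>0,\qquad\hat\beta\to\beta^*\in[0,\infty]^d,\qquad\theta(\hat\beta)\to\theta^*.$$
Put $J=\{i\in I:\beta_i^*\le\tilde\beta_i\}$. By (5) and the monotonicity of $\theta(\cdot)$, we have $\theta\le\theta^*\le\theta_J$. Set
$$\tau^2=2(\theta^*-\theta)\mu_\infty.$$

**Step 2: replacing $\hat g$ by a smoothed version of $\mu$.** Let $\bar\mu=\hat{\mathsf K}\mu$ and $w=\mu-\bar\mu$. Since $\|\mathbb K\|_1\to1$,
$$[\bar\mu]_i\le(1+o(1))L_i\qquad\text{for all }i.\tag{11}$$

Let $f=\phi_h$ with $\phi\in\mathcal C_n$ and $h^+\in\mathcal H_T$, or let $f$ be the Dirac mass at $0$. Then
$$\langle f,\hat g-\bar\mu\rangle=\langle f,\hat g-\hat{\mathsf K}\hat g\rangle+\langle f*\mathbb K_{\hat h},\hat g-\mu\rangle.$$
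The first term is at most $C_n\hat r$. The second is a test with $v\le\hat r^2$, so its threshold is $\lambda_0$. By (10), the sum is at most $C_n\lambda_0r$. Thus
$$\langle f,\hat g-\bar\mu\rangle=o(\delta),\qquad\text{and in particular}\quad\mu(0)-\hat\mu_T=w(0)+o(\delta).\tag{12}$$

For large $T$ the functions $f$ of Lemma 3 are tests. By (5), their thresholds satisfy $\lambda(h,\hat\beta)^2\le(2(\theta^*-\theta)+o(1))\log T$. So (10) and (12) give
$$|\langle f,w\rangle|\le\sqrt{2(\theta^*-\theta)\log T}\ S(f)+o(\delta).\tag{13}$$

For $y\in\mathbb R^I$, define $g^\sharp(y)=\delta^{-1}g(x)$, where $x_i=\tilde h_iy_i$ for $i\in I$ and $x_i=0$ otherwise. Then $[g^\sharp]_i\le[g]_i$ for $i\in I_0$. For $g=w$ or $g=\bar\mu$, the bias bound in the directions outside $I$ gives $\langle f^\phi,g\rangle=\delta\langle\phi,g^\sharp\rangle+o(\delta)$. By Lemma 3,
$$\limsup|\langle\phi,w^\sharp\rangle|\le\tau\|\phi\|_*.\tag{14}$$
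The same estimates show that $\langle\phi,w^\sharp\rangle$ stays bounded uniformly over the translates of $\phi$ by vectors in a compact set.

**Step 3: a smooth compactly supported limit.** Fix $\varepsilon>0$, and take $k$ with $\|k\|_1^d\le1+\varepsilon$. There is a product $\mathbf k$ of dilates of $k$ on $\mathbb R^I$, independent of $T$, such that
$$\limsup|w^\sharp(0)-\mathbf k*w^\sharp(0)|\le\varepsilon.\tag{15}$$
In the directions $I_0$ it suffices to take small bandwidths, by (11) and the bias bound. A further direction occurs only when $\beta_1<\beta_2=\beta_3$. In that case, smoothing $w$ in $x_1$ by $k_{\eta_1}$ costs $o(\delta)$. By (13) and Lemma 3, replacing $k_{\eta_1}$ by $k_{t\tilde h_1}$ then costs at most $\varepsilon\delta/2$ for small $t$.

Put $u_T=\mathbf k*w^\sharp$ and $g_T=\mathbf k*\bar\mu^\sharp$. For $i\in I_0$, both $[g_T]_i$ and $[g_T+u_T]_i$ are at most $(1+\varepsilon+o(1))L_i$.

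Apply (14) to the translates of the derivatives of $\mathbf k$. Along a subsequence, $u_T\to u$ in $C^\infty_{\rm loc}$, and $u$ is bounded on $\mathbb R^I$ together with each of its derivatives. Moreover $|\langle\phi,u\rangle|\le(1+\varepsilon)\tau\|\phi\|_*$ for every $\phi$. So $u\in\mathbb H$ and $\|u\|\le(1+\varepsilon)\tau$.

Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal one on the unit ball. Put $u^*=\chi(\cdot/R)u$. If $\beta_2<\beta_3$, then $\|u^*\|\le\|u\|$. Otherwise $\|u^*\|\le\|u\|+C\|u/|y|\|_{L^2(|y|\ge R)}$, and the last term tends to zero as $R\to\infty$.

Apply Lemma 4 to $g_T$ and $u_T$, and use that $\chi(\cdot/R)u_T\to u^*$ with all derivatives. For a fixed large $R$ we obtain
$$\|u^*\|\le(1+\varepsilon)\tau+\varepsilon,\qquad\limsup\,[g_T+u^*]_i\le(1+2\varepsilon)L_i\quad(i\in I_0).\tag{16}$$
In particular $u^*/(1+2\varepsilon)\in2\,\mathcal U_\emptyset=\mathcal U_I$. By (12) and (15),
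$$\limsup|\hat\mu_T-\mu(0)|/\delta\le|u^*(0)|+\varepsilon.\tag{17}$$
Use (2) and let $\varepsilon\to0$. The left side of (17) is at most $\omega_I\tau^\theta$. Since $\theta^*\le1$, this proves the bound $\bar C$.

**Step 4: the background depends only on $y_J$.** Assume now that $\beta_3,\dots,\beta_d\notin\mathbb N$.

Let $j\in I\setminus J$. Choose a number $\beta''\in(\tilde\beta_j,\beta^*_j)$ and an integer $M>\beta''$. By interpolation with $\|\hat g\|_\infty\le n$, the $\beta''$-Hölder seminorm of $\hat g$ in direction $j$ is at most $C_n$. The function $D_j^M\phi$ annihilates polynomials of degree less than $M$ in $y_j$. Therefore
$$|\langle f^{D_j^M\phi},\hat g\rangle|\le C\,C_n\tilde h_j^{\beta''}=o(\delta).$$
By (12), $D_j^M\bar\mu^\sharp\to0$ in the sense of distributions.

For $i\in I_0$, put $\psi_{i,T}=D_i^{l_i+1}g_T=D_i\mathbf k*D_i^{l_i}\bar\mu^\sharp$. By (11), these functions and all their derivatives are bounded uniformly in $T$. Along a subsequence they converge in $C^\infty_{\rm loc}$ to bounded functions $\psi_i$.

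For $j\in I\setminus J$ we have $D_j^M\psi_i=0$. A bounded polynomial is constant, so $\psi_i$ depends only on $y_J$. If moreover $i\notin J$, the bound on $[g_T]_i$ gives $|t\psi_i|\le Ct^{\beta_i-l_i}$ for all $t>0$. Since $\beta_i-l_i<1$, this forces $\psi_i=0$.

Let $p_T(y)=g_T(y_J,0)$. It is a $J$-background with $[p_T]_i\le[g_T]_i$. We have just shown that $D_i^{l_i+1}(p_T-g_T)\to0$ locally uniformly for every $i\in I_0$.

Consider a Hölder quotient of $p_T+u^*$ in a direction $i\in I_0$, with step $t$. There are three cases.

- If both endpoints lie outside $\operatorname{supp}u^*$, it is a quotient of $p_T$.
- If $|t|$ exceeds a fixed large number, $u^*$ contributes at most $\varepsilon L_i$.
- Otherwise both endpoints lie in a fixed compact set, and it differs by $o(1)$ from the quotient of $g_T+u^*$.

With (16), we conclude that $u^*/(1+3\varepsilon)\in\mathcal U_J$. Use (2) and (17), and let $\varepsilon\to0$:
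$$\limsup\frac{(\hat\mu_T-\mu(0))^2}{\mu(0)^\theta\delta^2}\le\omega_J^2\big(2(\theta^*-\theta)\big)^\theta\le C_*.\qquad∎$$

## 6 Proof of the lower bound

Fix constant $a,\gamma$ and a Lévy density $F$ as in Theorem 2. It suffices to prove the theorem in this submodel. As in [1], we prescribe the density and solve the adjoint equation for the drift.

**Step 1: from densities to drifts.** For a smooth function $g$, put
$$\Phi[g]=\tfrac12A\nabla g+\Psi[g],\qquad\Psi[g](x)=-\int\gamma z\int_0^1\big(g(x-t\gamma z)-g(x)\big)dt\,F(z)dz.$$
Differentiation shows that $\mathcal A^*g=\operatorname{div}(\Phi[g]-bg)$.

Let $q>0$ be smooth and integrable with bounded derivatives, and suppose that $b=\Phi[q]/q$ satisfies A1–A2. Then $\int q\,\mathcal A\phi=0$ for all $\phi\in C_c^\infty$. By Echeverría's theorem [12, Theorem 4.9.17], this identity yields a stationary solution of the martingale problem with marginal $q/\int q$. Solutions of that problem are weak solutions of (1) [19]. So $q/\int q$ is the invariant density.

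Let $\mathsf N\ge0$ be smooth, zero on the unit ball, and equal to $|x|$ for $|x|\ge2$. Let $\mu_*$ be the probability density proportional to $e^{-\varepsilon_0\mathsf N}$. Its derivatives are $O(\varepsilon_0^d)$. So for small $\varepsilon_0$ we have $[\mu_*]_i\le L_i/2$, and by A3 the drift $b_*=\Phi[\mu_*]/\mu_*$ is bounded and Lipschitz.

If $|x|\to\infty$ and $x/|x|\to e$, dominated convergence gives
$$\langle e,b_*(x)\rangle\to-\frac{\varepsilon_0}2e^\top Ae-\int\langle e,\gamma z\rangle\int_0^1\big(\exp(\varepsilon_0t\langle e,\gamma z\rangle)-1\big)dt\,F(z)dz\le-\frac{\varepsilon_0}2e^\top Ae.$$
Hence there is $\Lambda_0$ such that all drifts close enough to $b_*$ in $C_b^1$ give models in $\mathcal M(\Lambda_0)$.

Let $g$ be smooth and supported in the unit ball. The integrand of $\Psi[g](x)$ vanishes unless $|x|\le1+|\gamma z|$, and there $1/\mu_*(x)\le Ce^{C\varepsilon_0|z|}$. Therefore
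$$\|\Phi[g]/\mu_*\|_{C^1_b}\le C\|g\|_{C_b^2}.\tag{18}$$
By Minkowski's inequality,
$$\|\Psi[g]/\sqrt{\mu_*}\|_2\le C\int|z|e^{C\varepsilon_0|z|}\min\big(|z|\,\|\nabla g\|_2,\|g\|_2\big)F(z)dz.\tag{19}$$
If the support of $g$ shrinks to a point, then $\|g\|_2=o(\|\nabla g\|_2)$ by Poincaré's inequality. By dominated convergence, the right side of (19) is then $o(\|\nabla g\|_2)$.

**Step 2: the two hypotheses.** Fix $J\subset I$ with $\theta_J>\theta$. Let $\beta'_i=\tilde\beta_i$ on $J$ and $\beta'_i=M$ elsewhere. For large $M$ we have $\beta'\in(2,\infty)^d$, and $\theta'=\theta(\beta')>\theta$ is as close to $\theta_J$ as we wish.

Fix $\varepsilon\in(0,1/2)$ and $u\in(1-\varepsilon)\mathcal U_J$, with corresponding background $p$, such that
$$\|u\|^2<2(\theta'-\theta)\mu_*(0).\tag{20}$$
Write $y(x)=(x_i/\tilde h_i)_{i\in I}$ and $G(x)=\delta\,\varphi(x)\,u(y(x))$. If $\beta_2=\beta_3$, take $\varphi=1$.

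If $\beta_2<\beta_3$, we use a logarithmic profile in the first two variables, in the spirit of [3]. Let $\Theta$ be smooth and non-decreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$, with $\int\Theta'^2$ close to one. Put $R_0=\delta^{1/\beta_2}$ and $R_1=\tilde h_3/\log T$. Let $|\cdot|_A$ be the norm on $\mathbb R^2$ defined by the inverse of the matrix $(A_{ij})_{i,j\le2}$. Set
$$\varphi(x)=\Theta\left(\frac{\log(R_1/|(x_1,x_2)|_A)}{\log(R_1/R_0)}\right).$$
Then $\log(R_1/R_0)\sim\ell_T$, and $\|\nabla^j\varphi\|_\infty\le C_j/(\ell_TR_0^j)$ for $j\ge1$. In polar coordinates,
$$\int_{\mathbb R^2}\nabla\varphi^\top A\nabla\varphi\sim\frac{2\pi\Delta}{\ell_T}\int\Theta'^2.$$
The derivatives of $G$ in the directions $i\ge3$ have squared $L^2$ norm $O(\delta^{2+s}/\log^2T)$, which is negligible.

In both cases a change of variables now gives
$$\frac T{4\mu_*(0)\log T}\int\nabla G^\top A\nabla G\to\iota.\tag{21}$$
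Here $\iota=\|u\|^2/\mu_*(0)$, multiplied by $\int\Theta'^2$ when $\beta_2<\beta_3$. By (20) we can arrange that $\iota<2(\theta'-\theta)$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in the unit ball and equal to one near $0$. Define
$$q_0=\mu_*+\delta\chi\,p(y(\cdot)),\qquad q_1=q_0+G,\qquad b_j=\frac{\Phi[q_j]}{q_j},\qquad\mu_j=\frac{q_j}{\int q_j}.$$
Since $\beta_2>2$, we have $\|q_j-\mu_*\|_{C_b^2}\le C\delta^{1-2/\beta_2}\to0$. By (18), $b_j\to b_*$ in $C_b^1$. So for large $T$ both models lie in $\mathcal M(\Lambda_0)$, with invariant densities $\mu_j$. Also $\mu_j/\mu_*\to1$ uniformly. Since $\int G=o(\delta)$,
$$\mu_1(0)-\mu_0(0)=\delta\,(u(0)+o(1)).\tag{22}$$

**Step 3: smoothness.** For $i\in J$, the $j$-th derivative of $q_0-\mu_*$ in direction $i$ is $O(\delta\tilde h_i^{-j})$. In the other directions all its derivatives are bounded. By interpolation, $\mu_0\in\mathcal H_d(\beta',L')$ for some $L'$ independent of $T$.

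Put $U=\delta\,p(y(\cdot))+G$. For $i\in I_0$ we have $[U]_i\le(1-\varepsilon)L_i$, because $p+\varphi u$ is a convex combination of $p$ and $p+u$ whose weight does not depend on $x_i$.

For $i\notin I_0$, interpolation bounds $[U]_i$ by $C\delta\tilde h_3^{-\beta_1}$ if $\beta_2=\beta_3$, and by $C\delta R_0^{-\beta_i}\ell_T^{-(\beta_i-l_i)}$ if $\beta_2<\beta_3$. Both bounds tend to zero. Moreover $\|D_i^jU\|_\infty\to0$ for all $i$ and all $j\le l_i$.

For large $T$ we have $q_1=\mu_*+\chi\cdot(\mu_*(0)+U-\mu_*)$, since $\mu_*$ is constant on the unit ball. Lemma 4 gives $[q_1]_i\le(1-\varepsilon)L_i+o(1)$. Hence $\mu_1\in\mathcal H_d(\beta,L)$ for large $T$.

**Step 4: change of measure.** Let $\mathbb P_j$ refer to the stationary solution with drift $b_j$, and put $\vartheta=a^{-1}(b_0-b_1)$. By Girsanov's theorem, every event $E$ determined by the path satisfies $\mathbb P_0(E)=\mathbb E_1[\mathcal Z;E]$, where
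$$\mathcal Z=\frac{\mu_0}{\mu_1}(X_0)\exp\Big(\int_0^T\vartheta(X_t)\cdot dW_t-\frac12\int_0^T|\vartheta(X_t)|^2dt\Big).$$

We have $b_1-b_0=(\frac12A\nabla G+\Psi[G]-b_0G)/q_1$. By (19) and (21),
$$T\int|\vartheta|^2\mu_1=(\iota+o(1))\log T.$$
By (18), $\|\vartheta\|_\infty$ decays like a power of $T$. Bound the covariances by the Cauchy–Schwarz inequality up to lag $\log^2T$, and by Lemma 2 beyond it. This gives
$$\mathrm{Var}_1\int_0^T|\vartheta(X_t)|^2dt\le C\|\vartheta\|_\infty^2\log^3T+CTe^{-c\log^2T}\to0.$$
The stochastic integral has variance $O(\log T)$. Therefore $\log\mathcal Z/\log T\to-\iota/2$ in $\mathbb P_1$-probability.

We finish with the two-point argument of [17, 6]. Let $E=\{|\tilde\mu_T-\mu_0(0)|>\delta/\log T\}$. Weak adaptivity on the class with parameters $(\beta',L')$ and Markov's inequality give
$$\mathbb P_0(E)\le T^{-(\theta'-\theta)+o(1)}.$$
For $\iota<\iota'<2(\theta'-\theta)$ we also have $\mathbb P_0(E)\ge T^{-\iota'/2}(\mathbb P_1(E)-o(1))$. Thus $\mathbb P_1(E)\to0$. By (22),
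$$\liminf_{T\to\infty}\mathcal R_T(\tilde\mu_T,\Sigma)\ge\frac{u(0)^2}{\mu_*(0)^\theta}.$$

Take the supremum over the $u$ satisfying (20), and let $\varepsilon\to0$ and $M\to\infty$. By (2), the right side tends to $(2(\theta_J-\theta))^\theta\omega_J^2$. Maximizing over $J$ proves Theorem 2. ∎
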